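# Cross Validation with Predetermined Regressors: Asymptotic Optimality Without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time series regression, deleting an observation does not remove its error from the training sample, because later regressors respond to it. This paper shows that leave-one-out cross validation is nevertheless asymptotically optimal for least squares, the Lasso, the elastic net, and related convex penalties. The same holds for $h$-block cross validation of multi-step forecasts. Dependence is restricted only through laws of large numbers for second moments, with no mixing or stationarity. Up to logarithmic factors, the number of regressors can be as large as the sample size $T$ and the best loss as small as $1/T$. Two counterexamples show that neither the laws of large numbers nor a restriction on the penalty can be dropped.

## 1 Introduction

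Cross validation (CV) is routinely used to choose lag lengths and penalties in forecasting regressions. Its classical justification is asymptotic optimality: the loss of the selected model, divided by the smallest available loss, tends to one. Li (1987) and Andrews (1991) prove this for linear estimators with independent errors and fixed regressors. Hansen and Racine (2012) point out the difficulty of moving to time series.

Lusompa (2025, Theorem 1) states that leave-one-out (LOO) and $h$-block CV are optimal for general estimators of linear regressions. The assumptions are laws of large numbers, equivalence of the leave-out and full-sample losses, and a limit on the dimension, typically $p=o(\sqrt T)$. The proof shows that the cross term between errors and predictions tends to zero. That suffices for a fixed set of models whose losses stay away from zero. When the losses vanish, the cross term must be small relative to them. Theorem 4 below shows that the stated conclusion can then fail, even for two least squares models.

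Other results restrict either the estimator or the dependence. Zhang, Wan, and Zou (2013) and Liao and Tsay (2020) treat CV averaging of linear estimators in time series models. Hansen (2010) shows that leave-$h$-out CV is approximately unbiased for multi-step forecasts. The efficiency theorems for AIC of Shibata (1980) and Ing and Wei (2005) allow $o(\sqrt T)$ lags, and Jirak and Köstenberger (2024) extend this theory to dependent innovations. For penalized estimators with independent observations, Chetverikov, Liao, and Chernozhukov (2021) obtain rates for the Lasso tuned by $k$-fold CV. Bellec (2026) and Zou, Rahnama Rad, and Maleki (2026) study risk estimation in high dimensions. Young (2026) studies risk estimation by blocked CV when the sample consists of independent blocks.

This paper keeps Lusompa's aim of relying only on laws of large numbers and proves optimality when the losses vanish. Equivalence of the leave-out and full-sample losses is no longer assumed, and $p$ can be as large as $T$ divided by a power of $\log T$. To my knowledge, these are the first optimality results for the cross-validated Lasso with lagged dependent variables, and for cross-validated autoregressions with nearly $T$ lags. The class of estimators is narrower than in Lusompa's statement, and Theorem 4 shows that some narrowing is unavoidable.

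Section 2 sets up the problem. Section 3 gives the results, Section 4 discusses them, and Section 5 concludes.

**Some notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\preceq$ is the positive semidefinite order. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on the fixed bounds in the assumptions. Inequalities are asserted for large $T$.

## 2 Preliminaries for Cross Validation with Predetermined Regressors

Let $(\mathcal F_t)$ be a filtration and let $m+1\ge1$ be the forecast horizon. The response $y_i$ is $\mathcal F_i$-measurable, and the column vector $x_i\in\mathbb R^p$ is $\mathcal F_{i-m-1}$-measurable. Write
$$y_i=\mu_i+\varepsilon_i,\qquad \mu_i=E(y_i\mid\mathcal F_{i-m-1}),\qquad i=1,\dots,T.$$
This covers autoregressions, direct forecasts, and local projections. The errors may be conditionally heteroskedastic and, when $m>0$, serially correlated. Everything may depend on $T$.

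The set $\mathcal A_T$ contains $M$ candidates. Candidate $\alpha$ is
$$\hat\beta(\alpha)=\arg\min_b\ \frac1{2T}\sum_{k=1}^T(y_k-x_k'b)^2+\sum_{j=1}^p\pi_{\alpha j}(b_j),$$
where each $\pi_{\alpha j}:\mathbb R\to(-\infty,\infty]$ is nonrandom, proper, closed, and convex. Dropping the terms with $|k-i|\le h$ gives $\tilde\beta_{-i}(\alpha)$. The $h$-block criterion of Burman, Chow, and Nolan (1994) and the loss are
$$CV(\alpha)=\frac1T\sum_i\big(y_i-x_i'\tilde\beta_{-i}(\alpha)\big)^2,\qquad L_T(\alpha)=\frac1T\sum_i\big(\mu_i-x_i'\hat\beta(\alpha)\big)^2.$$
I take $h\ge m$, so one-step forecasts can use LOO CV ($h=0$). A minimizer $\hat\alpha$ of $CV$ is *asymptotically optimal* if $L_T(\hat\alpha)/\inf_\alpha L_T(\alpha)\to1$ in probability.

Call a penalty *standard* if it equals $\lambda_1|t|+\lambda_2t^2/2$ with $0\le\lambda_1\le\infty$ and $0\le\lambda_2\le C_0$, for a fixed $C_0$. The value $\lambda_1=\infty$ excludes the regressor. Standard penalties give least squares on any subset, ridge, the Lasso, and the elastic net.

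For any penalty, let $\eta_j(w)=\arg\min_t\{(t-w)^2/2+\pi_{\alpha j}(t)\}$. This map is nondecreasing and 1-Lipschitz. Define
$$V(\alpha)=\sum_{j:\ \pi_{\alpha j}\text{ not standard}}\big(1+\text{total variation of }\dot\eta_j\big),$$
where $\dot\eta_j$ is the derivative, taken right-continuous. Only candidates with $V(\alpha)<\infty$ are considered. A bridge penalty $\lambda|t|^a$ with $a\ge1$, or an interval constraint, contributes at most 3 to this sum.

## 3 Optimality of Cross Validation Without Mixing

Section 3.1 contains the main theorem. Section 3.2 sharpens it for least squares and treats autoregressions. Section 3.3 gives the counterexamples.

### 3.1 Penalized Regression

Put $H=h+1$ and
$$\hat\Sigma=\frac1T\sum_ix_ix_i',\qquad\hat\Omega_l=\frac1T\sum_{|i-k|\le l}\varepsilon_i\varepsilon_kx_ix_k'.$$

**Assumption 1.** *There are nonrandom $\beta$, $\Sigma$, $\Omega$, $\delta>0$, $B\ge1$, and $q\ge4$ such that the eigenvalues of the symmetric matrices $\Sigma,\Omega$ lie in $[1/C_0,C_0]$, conditions (a)–(c) hold with probability tending to one, and (d) holds.*

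*(a) $\|\hat\Sigma-\Sigma\|\le\delta$ and $\|\hat\Omega_m-\Omega\|\le\delta$.*

*(b) With $r_i=\mu_i-x_i'\beta$, $\ \|T^{-1}\sum_ix_ir_i\|\le\delta\,(T^{-1}\sum_ir_i^2)^{1/2}$.*

*(c) $\max_i\|x_i\|^2/T\le\delta^2$.*

*(d) $\sum_iE|q\varepsilon_i/B|^q\to0$ and $\bar\delta:=H^3B^2\delta\log T\to0$.*

Part (a) is a law of large numbers, related to the stability condition of Lai and Wei (1982). Part (b) says that the approximation error of the largest model is nearly uncorrelated with its regressors. It is automatic if that model is correct. For mixing data, bounds of this kind follow from matrix Bernstein inequalities (Chen and Christensen, 2015). Theorem 3 verifies them without a mixing condition.

Part (c) bounds the leverages. Together with (a), it implies $p\le T$. In (d), bounded $q$th moments with $q$ fixed allow $B=T^{1/q}\log T$. Uniformly sub-exponential errors allow $q=\log T$ and $B=C\log^2T$.

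**Theorem 1.** *Let Assumption 1 hold, and let $K\ge HB\log(MT)$ satisfy $\delta\le K^{-18}$. There is a random variable $c_T$, not depending on $\alpha$, such that with probability tending to one*
$$|CV(\alpha)-c_T-L_T(\alpha)|\le\frac CK\left(L_T(\alpha)+\frac{K^{19}+V(\alpha)/K}{T}\right)\quad\text{for all }\alpha\in\mathcal A_T.\tag{1}$$
*If, with probability tending to one, $TL_T(\alpha)\ge K^{19}+V(\alpha)/K$ for all $\alpha$, then $\hat\alpha$ is asymptotically optimal and*
$$L_T(\hat\alpha)/\inf_\alpha L_T(\alpha)=1+O_p(1/K).$$

Suppose the errors are sub-exponential, $h$ is at most a power of $\log T$, and $M$ is at most a power of $T$. Then $K$ can be a power of $\log T$, and the laws of large numbers need only a logarithmic rate. For standard penalties $V=0$, so it suffices that $T\inf_\alpha L_T(\alpha)$ exceeds a power of $\log T$. No sparsity is assumed.

The proof uses two lemmas from the appendix. The comparison of Jacobians in Step 5 is in the spirit of approximate LOO formulas (Auddy et al., 2024). Step 2 bounds the number of active regressors by the risk, as Chetverikov, Liao, and Chernozhukov (2021) do for independent data. Step 4 obtains a version of Stein's (1981) identity from the Gaussian splitting used by Oliveira, Lei, and Tibshirani (2024).

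*Proof.* Fix $\alpha$. Put $z_i=x_i/\sqrt T$ and multiply all coefficient vectors by $\sqrt T$, keeping their names. The objective becomes $\frac12\sum_k(y_k-z_k'b)^2+g(b)$, where $g(b)=T\sum_j\pi_{\alpha j}(b_j/\sqrt T)$. From now on $\eta_j$ refers to the rescaled penalty. Rescaling changes neither $\lambda_2$ nor $V$.

Let $S=\sum_iz_i\varepsilon_i$, $\hat u=\hat\beta-\beta$, and $\mathcal L=TL_T(\alpha)$. Work on the event $\mathcal E$ of Lemma 1, which provides $G\sim N(0,\bar\Omega)$ and a small, conditionally Gaussian remainder $\xi=G-S$. Let $\bar G$ be a copy of $G$ independent of everything else. On $\mathcal E$,
$$\|z_i\|\le\delta,\qquad\Big\|\sum_iz_ir_i\Big\|\le\delta\|r\|,\qquad\mathcal L\asymp\|\hat u\|^2+\|r\|^2.$$
"With high probability" will mean outside a subset of $\mathcal E$ of probability at most $Ce^{-K}$. Since $Me^{-K}\le1/T$, such statements hold for all candidates together with probability tending to one.

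*Step 1: comparing two minimizers.* If $\gamma\in\partial g(b)$ and $w=b+\gamma$, then $b_j=\eta_j(w_j)$. Given a second such triple $(b^*,\gamma^*,w^*)$, let $D$ be the diagonal matrix of slopes of $\eta_j$ between $w_j$ and $w_j^*$, using $\dot\eta_j(w_j)$ if they coincide. Then $b-b^*=D(w-w^*)$. For positive definite $A$, define
$$F(A,D)=AD+I-D,\qquad J(A,D)=DF(A,D)^{-1}.$$
Lemma 2 gives the properties of these matrices. The equation $A(b-b^*)+\gamma-\gamma^*=v$ implies
$$b-b^*=J(A,D)v,\qquad w-w^*=F(A,D)^{-1}v=v-(A-I)(b-b^*).\tag{2}$$

*Step 2: a Gaussian problem.* Let $u(s)$ minimize $\frac12u'\Sigma u-s'u+g(\beta+u)$. Its subgradient is $s-\Sigma u(s)$, and $w(s)$ denotes the corresponding vector from Step 1. By (2) and Lemma 2(a), $u$ and $w$ are $C$-Lipschitz, and $w_j$ increases in $s_j$ with slope at least $c$. Set
$$N=K\big(\|u(G)\|^2+\|r\|^2\big)+V+K^{20},\qquad\kappa=K^{-5}.$$
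In this step write $w_j=w_j(G)$. Let $D_0=\operatorname{diag}(\dot\eta_j(w_j))$, and let $\omega_j(t)$ be the oscillation of $\dot\eta_j$ on $[w_j-t,w_j+t]$. I claim that, with high probability,
$$\operatorname{tr}D_0\le CN,\qquad\sum_j\omega_j(\kappa)\le CN/K^4.\tag{3}$$

Condition on all coordinates of $G$ except the $j$th. Then $w_j$ is an increasing function, with slope at least $c$, of a standard normal variable $Z$. Its density is therefore bounded by $C$. Hence $E\omega_j(2\kappa)$ is at most $C\kappa$ times the total variation of $\dot\eta_j$. Also $\dot\eta_j\le1$. These two bounds will be used for the nonstandard penalties.

For a standard penalty, $\dot\eta_j$ equals $0$ on an interval $[-a,a)$ and $1/(1+\lambda_2)$ elsewhere. The case $a=\infty$ is trivial. Otherwise, conditionally, $\{w_j\ge a\}=\{Z\ge t\}$ for some $t$. Mills' ratio when $|t|\le2\sqrt{\log T}$, and the Gaussian tail bound otherwise, give
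$$\Pr(|w_j-a|\le2\kappa)\le\Pr(|Z-t|\le C\kappa)\le C\kappa\sqrt{\log T}\,\Pr(Z\ge t)+1/T.$$
The coordinate $u_j(G)$ is nondecreasing in $Z$, with slope at least $c$ above $t$. With $t_+=\max(t,0)$, comparison with an independent copy of $Z$ shows that its conditional variance is at least
$$c\Pr(Z\le t_+)\,E(Z-t_+)_+^2\ge c\Pr(Z\ge t)/(1+t_+^2).$$
Averaging over the conditioning gives $\Pr(w_j\ge a)\le C\log T\;Eu_j(G)^2+1/T$. The point $-a$ is treated in the same way. Summing over $j$, with $N_0=KE\|u(G)\|^2+V+1$,
$$E\operatorname{tr}D_0\le CN_0,\qquad\sum_jE\omega_j(2\kappa)\le CN_0/K^4+C.\tag{4}$$
Gaussian concentration of the Lipschitz function $\|u(G)\|$ gives $N_0\le CN$ with high probability.

To remove the expectations, take any functions $\psi_j:\mathbb R\to[0,1]$ and put
$$\bar\psi_j(t)=\sup_v\{\psi_j(v)^{1/2}-|v-t|/\kappa\}.$$
Then $\psi_j(t)\le\bar\psi_j(t)^2\le\sup_{|v-t|\le\kappa}\psi_j(v)$. The quantity $(\sum_j\bar\psi_j(w_j)^2)^{1/2}$ is a $C/\kappa$-Lipschitz function of $G$. Thus, with high probability,
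$$\sum_j\psi_j(w_j)\le2\sum_jE\sup_{|v-w_j|\le\kappa}\psi_j(v)+CK/\kappa^2.$$
Apply this to $\dot\eta_j$ and to its oscillation over intervals of radius $\kappa$. Together with (4), this proves (3).

*Step 3: two nearby points.* Put $\theta=K^{-8}$ and
$$\hat s=S+\sum_iz_ir_i-(\hat\Sigma-\Sigma)\hat u,\qquad\bar s=G+\theta\bar G.$$
The first-order condition for $\hat\beta$ says that $\hat u=u(\hat s)$, with the same subgradient.

Since $\bar\delta\le K^3\delta\le K^{-15}$, with high probability $\|G\|_\infty,\|\bar G\|_\infty\le C\sqrt K$ and $\|\xi\|_\infty\le CK^{-7}$. Each $s\in\{\hat s,\bar s\}$ therefore has the form $G+v+v^*$ with
$$\|v\|_\infty\le CK^{-7},\qquad\|v^*\|\le\delta(\|r\|+\|u(s)\|).$$
Let $D_s$ be the slope matrix between $w(s)$ and $w(G)$, and define
$$I_s=\{j:|w_j(s)-w_j(G)|>\kappa/2\},\qquad Y=\|u(s)-u(G)\|^2+\|v^*\|^2.$$
The second formula in (2) gives $|I_s|\le CY/\kappa^2$, because $\|v\|_\infty\le\kappa/4$. By (3), $\operatorname{tr}D_s\le CN+|I_s|$. The first formula in (2) and Lemma 2(a) now give
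$$Y\le CK^{-14}(N+Y/\kappa^2)+C\delta^2(N+Y).$$
The coefficients of $Y$ on the right tend to zero. Therefore
$$Y\le CN/K^{14},\qquad|I_s|\le CN/K^4,\qquad\operatorname{tr}D_s\le CN.\tag{5}$$
It follows that $K\|u(s)\|^2\le CN$ and $\mathcal L\le CN$. Moreover,
$$|G'(u(s)-u(G))|\le C\|D_s^{1/2}G\|\big(\|D_s^{1/2}v\|+\|v^*\|\big)\le CN/K^2.\tag{6}$$

Let $\Delta$ be diagonal, with entry 1 on $I_{\hat s}\cup I_{\bar s}$ and entry $\omega_j(\kappa)$ elsewhere. Then
$$\operatorname{tr}\Delta\le CN/K^4,\qquad|D_s-D_0|\preceq\Delta.\tag{7}$$

*Step 4: the cross term.* Put $J_0=J(\Sigma,D_0)$ and $F_0=F(\Sigma,D_0)$. By (2),
$$G'u(\bar s)=\theta^{-1}(\theta G-\bar G)'u(\bar s)+\theta^{-1}\bar G'u(G)+\bar G'J(\Sigma,D_{\bar s})\bar G.$$
The Gaussian vectors $\theta G-\bar G$ and $\bar s$ are independent, as are $\bar G$ and $G$. With high probability, the first two terms are thus at most $CK^8\sqrt N\le CN/K^2$ in absolute value.

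Given $G$, the tail bounds for Gaussian linear and quadratic forms give, with high probability,
$$\|F_0^{-1}\bar G\|_\infty^2\le CK,\qquad|\bar G'J_0\bar G-\operatorname{tr}(J_0\bar\Omega)|\le C(\sqrt{KN}+K).$$
By Lemma 2(c) and (7), replacing $J(\Sigma,D_{\bar s})$ by $J_0$ changes the third term by at most $CK\operatorname{tr}\Delta$.

Finally, $\hat u$ is $\mathcal G$-measurable in Lemma 1, so $|\xi'\hat u|\le C\sqrt N$ with high probability. Applying (6) at both points yields
$$S'\hat u=\operatorname{tr}(J_0\bar\Omega)+O(N/K^2).\tag{8}$$

*Step 5: the effect of deletion.* Let
$$d_i=z_i'\hat\beta-\mu_i,\qquad e_i=\varepsilon_i-d_i,\qquad f_i=z_i'(\hat\beta-\tilde\beta_{-i}),$$
and let $W_i$ be the set of deleted indices. The matrix $\hat\Sigma_{-i}=\sum_{k\notin W_i}z_kz_k'$ is within $2\delta$ of $\Sigma$. Subtracting the two first-order conditions puts us in the setting of (2), with $A=\hat\Sigma_{-i}$ and $v=\sum_{k\in W_i}z_ke_k$. If $D_i$ is the slope matrix, then
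$$f_i=\sum_{k\in W_i}e_k\,z_i'J_iz_k,\qquad J_i=J(\hat\Sigma_{-i},D_i).$$
I compare $e_if_i$ with $t_i=\sum_{k\in W_i}\varepsilon_i\varepsilon_kz_i'J_0z_k$. Note that $\sum_it_i=\operatorname{tr}(J_0\hat\Omega_h)$.

Call $i$ *regular* if $|d_k|\le B$ for all $k\in W_i$. If $i$ is not regular, all $|\varepsilon_k|$ and $|d_k|$ with $k\in W_i$ are at most $(\sum_{k\in W_i}d_k^2)^{1/2}$. Hence
$$|e_if_i|+f_i^2+|t_i|\le CH\delta^2\sum_{k\in W_i}d_k^2.$$
These indices contribute at most $CH^2\delta^2\mathcal L$ in total.

If $i$ is regular, deletion moves $w$ by at most $CHB\delta\le\kappa/2$, so $|D_i-D_0|\preceq\Delta$. Put $a_k=\|(D_0+\Delta)^{1/2}z_k\|$ and $b_k=\|\Delta^{1/2}F_0^{-1}z_k\|$. Then
$$a_k\le C\delta,\qquad\sum_ka_k^2\le CN,\qquad\sum_kb_k^2\le C\operatorname{tr}\Delta.$$
Lemma 2 gives
$$|z_i'J_iz_k|\le Ca_ia_k,\qquad|z_i'(J_i-J_0)z_k|\le C(b_ib_k+\delta a_ia_k).$$
Also $|e_ie_k-\varepsilon_i\varepsilon_k|\le2B(|d_i|+|d_k|)$ for $k\in W_i$. Summing over regular $i$ and using Cauchy–Schwarz,
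$$\sum|e_if_i-t_i|\le CHB\delta\sqrt{\mathcal LN}+CHB^2(\operatorname{tr}\Delta+\delta N),\qquad\sum f_i^2\le CH^2B^2\delta^2N.$$
Since $\|\hat\Omega_h-\bar\Omega\|\le2\bar\delta$, the two cases together give
$$\sum_i(2e_if_i+f_i^2)=2\operatorname{tr}(J_0\bar\Omega)+O\big(HB^2\operatorname{tr}\Delta+\bar\delta N\big).\tag{9}$$

*Step 6: conclusion.* Let $c_T=T^{-1}\sum_i(\varepsilon_i^2+2\varepsilon_ir_i)$. Expanding $\sum_i(e_i+f_i)^2$ gives
$$T\,(CV(\alpha)-c_T)-\mathcal L=-2S'\hat u+\sum_i(2e_if_i+f_i^2).\tag{10}$$
The traces in (8) and (9) cancel. By (7), what remains is $O(N/K^2)$. By (5),
$$N\le CK\mathcal L+CN/K^{13}+V+K^{20},$$
so $N\le C(K\mathcal L+V+K^{20})$. This proves (1). For the last claim, apply (1) to $\hat\alpha$ and to a minimizer of $L_T$. ∎

### 3.2 Least Squares and Autoregressions

For least squares, the logarithmic threshold can be removed. Suppose candidate $\alpha$ is least squares on a subset of $p(\alpha)$ regressors. Let $\rho_T\ge0$ be any nonrandom number with $\Pr(\sum_ir_i^2\ge\rho_T)\to1$, and put
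$$R_T(\alpha)=p(\alpha)+T\min_{b\text{ supported on }\alpha}(b-\beta)'\Sigma(b-\beta)+\rho_T.$$

**Theorem 2.** *Let Assumption 1 hold for least squares candidates. If $\sum_\alpha e^{-tR_T(\alpha)}\to0$ for every $t>0$, then $\hat\alpha$ is asymptotically optimal. For nested candidates, it suffices that $\min_\alpha R_T(\alpha)\to\infty$.*

This is the form of the condition Shibata (1981) uses for fixed regressors and independent Gaussian errors.

*Proof.* Use the notation of the previous proof. All slope matrices now equal the nonrandom matrix $D_0$. With $u_0=u(0)$, we have $u(s)=u_0+J_0s$, $J_0\Sigma u_0=0$, and $J_0\Sigma J_0=J_0$. The middle term of $R_T$ is $u_0'\Sigma u_0$.

Fix $t\in(0,1)$. By Gaussian tail bounds, each of
$$|G'u_0|,\qquad|\xi'u_0|,\qquad|G'J_0G-\operatorname{tr}(J_0\bar\Omega)|,\qquad\xi'J_0\xi$$
exceeds $tR_T$ on $\mathcal E$ with probability at most $2e^{-ct^2R_T}$. A union bound shows that, uniformly in $\alpha$,
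$$S'u_0=o_p(R_T),\qquad S'J_0S=\operatorname{tr}(J_0\bar\Omega)+o_p(R_T).$$
Since $\|\hat s-S\|\le C\delta\sqrt{\mathcal L}$,
$$u_0'\Sigma u_0+S'J_0S=u(S)'\Sigma u(S)\le C\mathcal L.$$
Also $\operatorname{tr}(J_0\bar\Omega)\asymp p(\alpha)$. Hence $R_T\le C\mathcal L$ for all $\alpha$ with probability tending to one, and
$$S'\hat u=S'u_0+S'J_0S+S'J_0(\hat s-S)=\operatorname{tr}(J_0\bar\Omega)+o_p(\mathcal L).$$
Because $D_i=D_0$, equation (9) holds with $\Delta=0$ and $N=p(\alpha)+\mathcal L$. Thus (10) is $o_p(\mathcal L)$ uniformly in $\alpha$.

For nested candidates, the sum in the theorem is at most $\sum_{k\ge0}\exp\{-t\max(k,\min_\alpha R_T)\}$, which tends to zero. ∎

The next result verifies Assumption 1 for autoregressions with nearly $T$ lags and an arbitrary bounded volatility path.

**Theorem 3.** *Let $y_t=\sum_{k\ge0}a_k\varepsilon_{t-k}$ with fixed coefficients, where $a_0=1$ and $|\sum_ka_k\zeta^k|$ is bounded above and away from zero on $|\zeta|<1$. Let the $\varepsilon_t$ be independent $N(0,\sigma_t^2)$, with nonrandom $\sigma_t$ bounded above and away from zero. Take $x_i=(y_{i-1},\dots,y_{i-p})'$, $m=h=0$, and $p=o(T/\log^{16}T)$.*

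*Then Assumption 1 holds with $\delta=\sqrt{p/T}\log^3T$ and $B=\log^2T$. If $p\to\infty$ and $y_t$ is not an autoregression of finite order, LOO CV over the orders $1,\dots,p$ is asymptotically optimal.*

*Proof.* See the appendix. ∎

### 3.3 Failure of Cross Validation Under Feedback

**Theorem 4.** *There are two sequences of regressions, each with i.i.d. errors $\varepsilon_i=\pm1$, $m=h=0$, $p=T^{1/4}$, and two candidates, that satisfy Assumption 1 of Lusompa (2025) and have the following properties.*

*(a) In the first, both candidates are least squares estimators. Assumption 1(b)–(d) holds and the eigenvalues of $\hat\Sigma=\hat\Omega_0$ lie in $[1/2,1]$. Yet $L_T(\hat\alpha)/\inf_\alpha L_T(\alpha)\to1+(2\pi e)^{-1/2}$ in probability.*

*(b) In the second, all of Assumption 1 holds with $\delta=T^{-3/16}$, and the penalties are separable and convex. Yet $L_T(\hat\alpha)/\inf_\alpha L_T(\alpha)\to\infty$ in probability, and (1) fails if $V(\alpha)$ is replaced by $p$.*

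*Proof.* See the appendix. ∎

## 4 Implications and Discussion

Equations (8) and (9) explain why CV works although the training sample depends on the deleted error. Deletion adds about $2\operatorname{tr}(J_0\hat\Omega_h)$ to the residual sum of squares. This is a Mallows penalty corrected for heteroskedasticity and serial correlation. When $h\ge m$, $\hat\Omega_h$ estimates the quadratic variation of the score. If that variation is nearly nonrandom, the score is nearly Gaussian and the penalty matches the overfitting. The deleted block therefore only needs to cover the forecast horizon, even when the model has far more than $h$ lags.

Theorem 4 identifies two ways this can fail. In (a), feedback keeps the second moments random, and bounded eigenvalues cannot replace a law of large numbers. In (b), a vanishing amount of feedback steers the estimator onto kinks of the penalty, where deletion has no effect. Optimality under feedback thus depends on the estimation method.

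The theorems do not cover $p>T$, unit roots, or nonconvex or nonseparable penalties. I have not optimized the powers of $K$, and Theorem 1 should be read as an asymptotic statement.

## 5 Conclusion

Laws of large numbers for second moments, together with leverage and moment bounds, justify LOO and $h$-block CV for least squares and the usual convex penalties in dynamic regressions. This holds with nearly $T$ regressors and losses close to $1/T$. Laws of large numbers for the scores alone are not enough.

## References

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics* 47.

Auddy, A., H. Zou, K. Rahnama Rad, and A. Maleki (2024). Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. *AISTATS*.

Bellec, P. C. (2026). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877.

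Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.

Burman, P., E. Chow, and D. Nolan (1994). A cross-validatory method for dependent data. *Biometrika* 81.

Cattaneo, M. D., R. P. Masini, and W. G. Underwood (2025). Yurinskii's coupling for martingales. *Ann. Statist.* 53.

Chen, X. and T. M. Christensen (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* 188.

Chetverikov, D., Z. Liao, and V. Chernozhukov (2021). On cross-validated Lasso in high dimensions. *Ann. Statist.* 49.

Eldan, R., D. Mikulincer, and A. Zhai (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. *Ann. Probab.* 48.

Hansen, B. E. (2010). Multi-step forecast model selection. Working paper.

Hansen, B. E. and J. S. Racine (2012). Jackknife model averaging. *J. Econometrics* 167.

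Howard, S. R., A. Ramdas, J. McAuliffe, and J. Sekhon (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. *Probab. Surveys* 17.

Ing, C.-K. and C.-Z. Wei (2005). Order selection for same-realization predictions in autoregressive processes. *Ann. Statist.* 33.

Jirak, M. and G. Köstenberger (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv preprint.

Lai, T. L. and C.-Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* 15.

Liao, J.-C. and W.-J. Tsay (2020). Optimal multistep VAR forecast averaging. *Econometric Theory* 36.

Lusompa, A. (2025). Regression model selection under general conditions. arXiv preprint.

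Oliveira, N. L., J. Lei, and R. J. Tibshirani (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Statist.* 18.

Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* 8.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* 68.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Young, R. (2026). Memorization justifies spatial cross-validation: A minimax theory of fold geometry under dependence. arXiv:2612.07170.

Zhang, K. W., L. Janson, and S. A. Murphy (2020). Inference for batched bandits. *NeurIPS*.

Zhang, X., A. T. K. Wan, and G. Zou (2013). Model averaging by jackknife criterion in models with dependent data. *J. Econometrics* 174.

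Zou, H., K. Rahnama Rad, and A. Maleki (2026). A stability theory of cross-validation: Bias and variance in high dimensions. arXiv:2612.22189.

## Appendix

I use two published matrix inequalities. For square-integrable martingale differences $Y_i$ that are symmetric $p\times p$ matrices, with $E_{i-1}$ the expectation given the past,
$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge t,\ \Big\|\sum_i(Y_i^2+E_{i-1}Y_i^2)\Big\|\le v\Big)\le2p\,e^{-t^2/(2v)}\tag{11}$$
(Howard et al., 2020, Theorem 1 and Lemma 3). For a $p\times p$ matrix $Z$ with centered, jointly Gaussian entries,
$$E\|Z\|\le\big(2\max\{\|EZZ'\|,\|EZ'Z\|\}\log2p\big)^{1/2}\tag{12}$$
(Tropp, 2015, Theorem 4.1.1).

### Proof of Theorem 3

The bounds on the transfer function and on $\sigma_t$ give, for square-summable $(v_t)$,
$$\operatorname{Var}\Big(\sum_tv_ty_t\Big)\asymp\sum_tv_t^2.\tag{13}$$
Let $X$ be the design matrix, with columns $X_k$. Put $\Sigma=EX'X/T$ and $\Omega=EX'\operatorname{diag}(\sigma_i^2)X/T$. Both are well conditioned by (13). Gaussian tails give $\max_i\|x_i\|^2=O_p(p\log T)$, which proves (c). They also give (d), with $q=\log T$.

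Let $W$ be $I$ or $\operatorname{diag}(\sigma_i^2)$, and let $\tilde X$ be an independent copy of $X$. Jensen's inequality and the rotation $(X\pm\tilde X)/\sqrt2$ give
$$E\|X'WX-EX'WX\|\le2E\|Z\|,\qquad Z=X'W\tilde X.$$
For a unit vector $v$, (13) gives
$$E(\|Z'v\|^2\mid X)\le Cp\|Xv\|^2,\qquad E(\|Zv\|^2\mid X)\le C\sum_{k\le p}\|(WX_k)\star v\|^2,$$
where $\star$ is convolution with the reversed sequence. The vector $Xv$ is part of the convolution of $v$ with $(y_t)_{1-p\le t<T}$.

By Parseval's identity, both right sides are at most $Cp\Psi^2$, where $\Psi$ is the largest modulus of the Fourier transforms of this sequence and of the $p$ vectors $WX_k$. These transforms are Gaussian trigonometric polynomials of degree at most $2T$ and variance at most $CT$. By Bernstein's inequality, their suprema are at most twice their maxima over a grid of $CT$ points. Thus $E\Psi\le C\sqrt{T\log T}$.

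Now (12) gives $E\|Z\|/T\le C\sqrt{p/T}\log T$. Since $\max_i\varepsilon_i^2=O_p(\log T)$, (11) gives
$$\Big\|T^{-1}\sum_i(\varepsilon_i^2-\sigma_i^2)x_ix_i'\Big\|=O_p\big(\sqrt{p/T}\log^2T\big).$$
This proves (a).

Let $\beta$ minimize $E\|r\|^2$, so that $EX_k'r=0$. The same rotation and (13) give
$$E(X_k'r)^2\le4E(\tilde X_k'r)^2\le CE\|r\|^2.$$
If $r$ is not identically zero, the Laplace transform of a Gaussian quadratic form gives $\Pr(\|r\|^2\le tE\|r\|^2)\le e(1+2/t)^{-1/2}$. Hence $\|X'r\|=O_p(\sqrt p\,\|r\|)$, which proves (b).

Finally, $\mu_i=\sum_{k\ge1}\phi_ky_{i-k}$ with $\phi\in\ell^2$, and (13) gives $\|\beta-\phi\|^2\le C\sum_{k>p}\phi_k^2\to0$. For each fixed order $k$,
$$R_T(k)\ge cT\sum_{j>k}\beta_j^2\to\infty.$$
Since also $R_T(k)\ge k$, we have $\min_kR_T(k)\to\infty$, and Theorem 2 applies. ∎

### Proof of Theorem 4

Let $p$ be even, $n=p^3$, and $T=pn$. Divide time into $p$ stretches of length $n$. In stretch $j$, let $x_i$ be $\sqrt p$ times the $j$th unit vector for the first $\tau_j$ periods, and zero afterwards. The errors are independent fair signs.

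In the first stretch, $\tau_1=n$ and $\mu_i=\sqrt{\rho/n}$. In the others, $\mu_i=0$, and $\tau_j\in[n/2,n]$ is a stopping time for the partial sums $U_t$ of that stretch's errors. The regressors are therefore predetermined. Also $r=0$, $\|x_i\|^2/T\le1/n$, and $\hat\Sigma=\hat\Omega_0=\operatorname{diag}(\tau_j/n)$. Assumption 1(b)–(d) holds with $\delta=n^{-1/4}$, $q=\log T$, and $B=\log^2T$.

Candidate 0 has no regressors, so
$$TL_T(0)=\rho,\qquad T\,CV(0)-T=\rho+O_p(\sqrt\rho).$$
Candidate 1 has all the regressors, with the first coefficient unpenalized. The first stretch contributes $O_p(1)$ to $TL_T(1)$ and to $T\,CV(1)-T$. In both constructions, the other stretches make i.i.d. contributions whose second moments are bounded, by Doob's inequality.

Lusompa's conditions hold in both constructions. The products $x_i\varepsilon_i$ and $\mu_i\varepsilon_i$ are martingale differences, and each coordinate of their averages is $O_p(T^{-1/2})$. Also $p^3/T\to0$, and only candidate 1 is correctly specified. Deletion changes each fitted value by $O(1/n)$, which is negligible relative to $L_T(1)^{1/2}$, a quantity of order $n^{-1/2}$. The leave-out and full-sample losses are therefore equivalent.

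*(a)* Take $\rho=p$ and use least squares. Let $\tau=n/2$ if $U_{n/2}^2>n/2$, and $\tau=n$ otherwise. Such two-stage designs are known to make least squares non-normal (Zhang, Janson, and Murphy, 2020).

A stretch contributes $U_\tau^2/\tau$ to $TL_T(1)$. With $Z$ standard normal, its mean tends to
$$\nu=E\max\{Z^2,(Z^2+1)/2\}=1+(2\pi e)^{-1/2}.$$
Its contribution to $T\,CV(1)-T$ is $(\tau-U_\tau^2/\tau)(1-1/\tau)^{-2}-\tau$, whose mean tends to $2-\nu$. Since $2-\nu<1<\nu$, CV selects candidate 1 with probability tending to one, and the loss ratio tends to $\nu$.

*(b)* Take $\rho=\sqrt p$ and $a=n^{-3/4}$. In each stretch after the first, let the fitted mean $\hat\vartheta$ minimize $\frac12\sum_{i\le\tau}(y_i-\vartheta)^2+g(\vartheta)$. Here $g$ is convex and piecewise linear, with $\partial g(ka)=[8k-4,8k+4]$ for $k\in\mathbb Z$.

Put $t_0=\lceil n-n^{3/4}\rceil$. Let $\tau$ be the first $t\in[t_0,n]$ at which
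$$|U_t-k(ta+8)|\le2\quad\text{for some integer }k,\tag{14}$$
and let $\tau=n$ if there is none. Then Assumption 1(a) holds with $\Sigma=\Omega=I$.

If (14) occurs, then $|ka|\le1$ and $\hat\vartheta=ka$. Deleting an observation changes $U_\tau-\tau ka$ by at most 2, so the estimate does not move.

Moreover, (14) occurs with probability tending to one. To see this, let $k$ be the integer part of $U_{t_0}/(t_0a+8)$, so that $ka=O_p(n^{-1/2})$. The processes $U_t-k(ta+8)$ and $U_t-(k+1)(ta+8)$ have steps of size at most 3. If (14) never occurs, neither changes sign. This forces
$$|U_n-U_{t_0}|\le na+8+n^{3/4}(|k|+1)a=O_p(n^{1/4}).$$
But $n^{-3/8}(U_n-U_{t_0})$ is asymptotically standard normal.

Every subgradient of $g$ at $\vartheta$ is within 4 of $8\vartheta/a$. Hence $\hat\vartheta=(U_\tau+O(1))/(\tau+8/a)$, with $8/a=o(n)$. Wald's identity $EU_\tau^2=E\tau$ now gives
$$E\tau\hat\vartheta^2\to1,\qquad E(\tau\hat\vartheta^2-2U_\tau\hat\vartheta)\to-1.$$
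The leave-out and in-sample sums of squares of a stretch agree when (14) occurs, and differ by $O(1)$ otherwise. Thus $TL_T(1)/p\to1$ and $(T\,CV(1)-T)/p\to-1$ in probability.

CV therefore selects candidate 1 with probability tending to one, and the loss ratio is asymptotic to $\sqrt p$. The values of $CV-L_T$ for the two candidates differ by $(2+o_p(1))p/T$. This contradicts (1) with $V$ replaced by $p$ and $K=\log^4T$. ∎

**Lemma 1.** *Let Assumption 1 hold, and put $S=T^{-1/2}\sum_ix_i\varepsilon_i$ and $\bar\Omega=\Omega+\bar\delta I$. On a suitable probability space there are a $\sigma$-field $\mathcal G$ for which all $(x_i,\mu_i,y_i)$ are measurable, an event $\mathcal E\in\mathcal G$ with $\Pr(\mathcal E)\to1$, and a vector $G\sim N(0,\bar\Omega)$, such that on $\mathcal E$:*

*(a) Assumption 1(a)–(c) holds, $\max_i|\varepsilon_i|\le B$, and $\|\hat\Omega_h-\bar\Omega\|\le2\bar\delta$;*

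*(b) given $\mathcal G$, the vector $\xi=G-S$ is centered Gaussian with covariance at most $2\bar\delta I$.*

Brownian embedding and completion of the variance are established tools for martingale limit theorems. See Eldan, Mikulincer, and Zhai (2020) and Cattaneo, Masini, and Underwood (2025) for uses in high dimensions.

*Proof.* Let $z_i=x_i/\sqrt T$, replaced by zero if its norm exceeds $\delta$. With probability tending to one, this replacement changes nothing.

For $t=-m,\dots,T$, put $\zeta_t=(x_{t+m+1},\mu_{t+m+1},y_t)$, omitting entries outside the sample. Generate each $\zeta_t$ from its conditional law given its predecessors, using the increment of a Brownian motion over $(t-1,t]$. Let $(\mathcal G_t)$ be the Brownian filtration and $\mathcal G=\mathcal G_T$. The data have their original law, and $E(\varepsilon_i\mid\mathcal G_{i-m-1})=0$.

The martingale $\varepsilon_i(t)=E(\varepsilon_i\mid\mathcal G_t)$ is continuous. It moves only during $[i-m-1,i]$, when $z_i$ is already known. Hence $S(t)=\sum_iz_i\varepsilon_i(t)$ is a continuous martingale, and the terminal covariation $\langle\varepsilon_i,\varepsilon_k\rangle$ vanishes for $|i-k|>m$. For $l\in\{m,h\}$, on the event in Assumption 1(c),
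$$\hat\Omega_l-\langle S\rangle_T=\sum_{|i-k|\le l}\chi_{ik}z_iz_k',\qquad\chi_{ik}=\varepsilon_i\varepsilon_k-\langle\varepsilon_i,\varepsilon_k\rangle.\tag{15}$$
For $k\le i$, the variable $\chi_{ik}$ is $\mathcal G_i$-measurable and has mean zero given $\mathcal G_{i-m-1}$.

Put $\nu_i^2=\varepsilon_i^2+\langle\varepsilon_i\rangle$, so that $|\chi_{ik}|\le\nu_i\nu_k$. Burkholder's (1988) inequality $E\langle\varepsilon_i\rangle^{q/2}\le(q-1)^qE|\varepsilon_i|^q$ gives $E\nu_i^q\le E|q\varepsilon_i|^q$. By the Markov and Jensen inequalities, outside an event of probability at most $3\sum_iE|q\varepsilon_i/B|^q$,
$$|\varepsilon_i|\le B,\qquad\chi_{ik}^2+E(\chi_{ik}^2\mid\mathcal G_{i-m-1})\le2H^2B^4\qquad\text{for all }0\le i-k\le h.$$

Split (15) by the lag $i-k\ge0$ and by the residue of $i$ modulo $m+1$. This gives at most $H^2$ sums of martingale differences $\chi_{ik}(z_iz_k'+z_kz_i')$, halved at lag zero. Since
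$$(z_iz_k'+z_kz_i')^2\preceq2\delta^2(z_iz_i'+z_kz_k'),$$
inequality (11) applies to each sum with $v=CH^2B^4\delta^2$. With probability tending to one, (15) therefore has norm at most $CH^3B^2\delta\sqrt{\log T}=o(\bar\delta)$ for both values of $l$. By Assumption 1(a), both $\langle S\rangle_T$ and $\hat\Omega_h$ are then within $\bar\delta/2$ of $\Omega$. Let $\mathcal E$ be the event on which all these bounds and Assumption 1(a)–(c) hold.

Let $\tau$ be the first time at which $\bar\Omega-\langle S\rangle_t$ is singular, or $T$ if there is none. With $Z\sim N(0,I)$ independent of $\mathcal G$, put
$$G=S(\tau)+(\bar\Omega-\langle S\rangle_\tau)^{1/2}Z.$$
For every vector $v$,
$$Ee^{\mathrm iv'G}=e^{-v'\bar\Omega v/2}\,E\exp\{\mathrm iv'S(\tau)+v'\langle S\rangle_\tau v/2\}=e^{-v'\bar\Omega v/2},$$
because the stopped exponential is a bounded martingale. So $G\sim N(0,\bar\Omega)$. On $\mathcal E$ we have $\tau=T$ and $\bar\Omega-\langle S\rangle_T\preceq2\bar\delta I$. ∎

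**Lemma 2.** *Let $A,A^*$ be symmetric, with eigenvalues bounded above and away from zero by fixed positive constants. Let $D,D_0$ be diagonal with entries in $[0,1]$. Write $F=F(A,D)$, $J=J(A,D)$, $F_0=F(A,D_0)$, and $J_0=J(A,D_0)$. Then $F$ is invertible, $J$ is symmetric, and for all vectors $v,v^*$:*

*(a) $\|F^{-1}\|\le C$, $(F^{-1})_{jj}\ge c$, $cD\preceq J\preceq CD$, and $|v'Jv^*|\le C\|D^{1/2}v\|\,\|D^{1/2}v^*\|$;*

*(b) $|v'(J(A^*,D)-J)v^*|\le C\|A^*-A\|\,\|D^{1/2}v\|\,\|D^{1/2}v^*\|$;*

*(c) $|v'(J-J_0)v^*|\le C\,\big\||D-D_0|^{1/2}F_0^{-1}v\big\|\,\big\||D-D_0|^{1/2}F_0^{-1}v^*\big\|$.*

*Proof.* The matrix $Q=D^{1/2}AD^{1/2}+I-D$ has eigenvalues in $[c,C]$, and $D^{1/2}F=QD^{1/2}$. Hence $D^{1/2}Q^{-1}D^{1/2}F=D$. It follows that $I-(A-I)D^{1/2}Q^{-1}D^{1/2}$ is the inverse of $F$, and that $J=D^{1/2}Q^{-1}D^{1/2}$.

These formulas give (b) and all of (a) except the diagonal bound. For that bound, $(F^{-1})_{jj}=J_{jj}/D_{jj}\ge c$ when $D_{jj}>0$, and the case $D_{jj}=0$ follows by continuity.

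For (c), put $\Gamma=D-D_0$. Direct multiplication gives $F_0'(J-J_0)F=F_0'D-D_0F=\Gamma$. Also $F^{-1}=F_0^{-1}-F^{-1}(A-I)\Gamma F_0^{-1}$. Therefore
$$J-J_0=(F_0^{-1})'\big[\Gamma-\Gamma F^{-1}(A-I)\Gamma\big]F_0^{-1}.$$
Since $|\Gamma|\preceq I$ and $\|F^{-1}(A-I)\|\le C$, part (c) follows. ∎
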